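# Optimal Bregman Kernels for Nonconvex Polynomial Problems with Large Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman methods have been observed to tolerate large initializations. We ask how well they can do so on a given coercive polynomial $f$ when the kernel is chosen as well as possible. The answer is governed by one rational number $\gamma\ge0$: the maximum of $f$ on the convex hull of $\{f\le t\}$ has order $t^{1+\gamma}$. We construct a kernel with which Bregman gradient descent comes down from level $t$ in $O(t^\gamma)$ steps, or in $O(\log t)$ steps if $\gamma=0$. If $\gamma>0$, every kernel needs at least a positive power of $t$. The exponent $\gamma$ is optimal in a class containing all polynomial kernels, and optimal among all kernels for regularized multilinear least squares. Bi-convex kernels escape this obstruction: on regularized matrix factorization, a bi-convex kernel makes the alternating method exponentially faster than Bregman gradient descent with any convex kernel.

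## 1. Introduction

Suppose that we wish to solve
$$\operatorname*{minimize}_{x\in\mathbb R^n} f(x),$$
where $f$ is a coercive polynomial. Unless $f$ is quadratic, its gradient is not globally Lipschitz. A standard remedy is to measure steps by the Bregman divergence of a kernel $h$ [2, 3, 4].

Li, Zhu, Tang and Wakin [1] study four such methods: Bregman gradient descent (B-GD), Bregman proximal point minimization (B-PPM), and their alternating versions B-PALM and B-PAM. They prove almost sure convergence to second-order stationary points. For a polynomial of degree $d$ they use the radial kernel
$$h(x)=\frac{\alpha}{d}\|x\|^d+\frac{\sigma}{2}\|x\|^2+1. \tag{1}$$
Their experiments on matrix factorization suggest that these methods are also insensitive to the size of the starting point.

The same objective admits many kernels, so we ask: *given $f$, how insensitive to the initialization can the best kernel make these methods?*

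### 1.1. The Return Time

A *kernel* for $f$ is a strongly convex function $h\in\mathcal C^2(\mathbb R^n)$ such that $L\nabla^2h\pm\nabla^2f\succeq0$ everywhere, for some $L>0$. For $0<\eta<1/L$, the two basic iterations $x\mapsto x_+$ are
$$\nabla h(x_+)=\nabla h(x)-\eta\nabla f(\xi),\qquad \xi=x\ \text{ (B-GD)},\quad \xi=x_+\ \text{ (B-PPM)}. \tag{2}$$
Each is the optimality condition of a strongly convex problem, so $x_+$ is well defined. Write
$$E(x,y)=\langle\nabla h(y)-\nabla h(x),y-x\rangle .$$

**Lemma 1.** Both iterations satisfy $f(x)-f(x_+)\ge(1/\eta-L)\,E(x,x_+)$.

*Proof.* Let $g(s)=f(x+s(x_+-x))$ and $E=E(x,x_+)$. By (2), one of $g'(0)$ and $g'(1)$ equals $-E/\eta$. Also $\int_0^1|g''|\le LE$. Hence $g'\le-(1/\eta-L)E$ on $[0,1]$. ∎

Let $S_t=\{f\le t\}$. A polynomial has finitely many critical values. Fix $t_0$ larger than all of them and larger than $f(0)$.

**Definition 1 (Return Time).** For a given algorithm, kernel and step size, set
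$$\tau(x_0)=\inf\{k: f(x_k)\le t_0\},\qquad N(t)=\sup_{x_0\in S_t}\tau(x_0).$$

After $\tau(x_0)$ steps the iterates stay in a fixed compact set, so $N(t)$ is the price of starting at level $t$.

Throughout, $c$ and $C$ denote positive constants that may depend on $f,h,\eta,t_0$, but not on $t$ or the starting point. The symbol $\asymp$ means equality up to such constants. Bounds on $N(t)$ are asserted for all large $t$.

Earlier complexity results treat the kernel differently. The lower bound of Dragomir, Taylor, d'Aspremont and Bolte [5] lets an adversary choose both $f$ and $h$. The linear rates of [6] assume a gradient domination inequality for a given pair $(f,h)$. The bounds of Zhang [7] involve the curvature of a given kernel on part of the initial sublevel set. Quartic kernels for low-rank problems are designed in [8, 9]. Closest in motivation, Mukkamala and Ochs [10] observe that fixed kernels take short steps on squared bilinear couplings, and they let the kernel vary with the iterate. Here the objective is fixed first, and we optimize over all kernels.

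### 1.2. The Convexity Defect

The iterates never leave $S_t$. However, a convex function is controlled on the whole convex hull $K_t=\operatorname{conv}S_t$ by its values on $S_t$. The next lemma describes these hulls.

**Lemma 2.** After an orthogonal change of variables, there are positive rationals $a_1,\dots,a_n$ with the following property. For $A_t=\operatorname{diag}(t^{a_i})$ and all large $t$,
$$A_t^{-1}K_t\ \text{ lies in }\{\|u\|\le C\}\text{ and contains a ball of radius }c. \tag{3}$$
For any such weights, let $m$ be the maximum of $\sum_i a_i\nu_i$ over the monomials $x^\nu$ of $f$. Then $m\ge\max\{1,2a_1,\dots,2a_n\}$ and $\max_{K_t}f\asymp t^m$.

Appendix A contains the proof. The lemma is an analogue, at infinity and without convexity, of Schulz's normal form for convex functions of finite type [11].

**Definition 2 (Convexity Defect).** The convexity defect of $f$ is $\gamma=m-1\ge0$.

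Either of the following conditions will make our bounds match.

**Definition 3 (Regular Kernel).** A convex $h\in\mathcal C^2$ is *regular* if there is $\kappa\ge1$ such that, for every $x$, the function $\phi(s)=h(sx)$ satisfies $\max_{[0,1]}\phi''\le\kappa\int_0^1\phi''$.

Every convex polynomial is regular, because all norms on univariate polynomials of bounded degree are equivalent. Convex $\mathcal C^2$ homogeneous functions of degree at least two are regular, and so are sums of regular functions. This covers (1) and the kernels of [8, 9].

**Definition 4 (Nearly Star-shaped Objective).** A polynomial $f\ge1$ is *nearly star-shaped* if there is $C_0$ such that $f(sx)\le C_0f(x)$ for all $x$ and all $s\in[0,1]$.

### 1.3. Extension to Bi-convex Kernels

For $z=(x,y)$, the alternating methods of [1] allow a larger class of kernels. A *bi-kernel* is a function $h\in\mathcal C^2$ that is strongly convex in each block and satisfies
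$$L\nabla^2_{xx}h\pm\nabla^2_{xx}f\succeq0,\qquad L\nabla^2_{yy}h\pm\nabla^2_{yy}f\succeq0 .$$
It need not be jointly convex. B-PALM takes a B-GD step in $x$ with $y$ frozen, and then one in $y$ with the new $x$ frozen. B-PAM does the same with B-PPM steps. Lemma 1 applies to each half-step.

To see what the larger class gains, we study regularized bilinear least squares:
$$f(x,y)=1+\tfrac12\|\mathcal B(x,y)-b\|^2+\tfrac\lambda2(\|x\|^2+\|y\|^2), \tag{4}$$
where $\mathcal B\ne0$ is bilinear and $\lambda>0$. This includes matrix sensing and matrix completion. The nonsymmetric experiments of [1] take $\mathcal B(U,V)=UV^\top$, with $r=2$ columns in each factor, and use the product bi-kernel
$$h(U,V)=(1+\tfrac12\|U\|_F^2)(1+\tfrac12\|V\|_F^2). \tag{5}$$

### 1.4. Main Results

**Assumption 1.** $f$ is a coercive polynomial, shifted by a constant so that $f\ge1$.

**Assumption 2.** $h$ is a kernel for $f$ (a bi-kernel for the alternating methods), and $0<\eta<1/L$.

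**Theorem 1.** Under Assumptions 1–2, the following hold for B-GD and for B-PPM.

1. There is a regular kernel for which $N(t)\le Ct^\gamma$ if $\gamma>0$, and $N(t)\le C\log t$ if $\gamma=0$.
2. If $\gamma>0$, every kernel has $N(t)\ge ct^{\gamma/2}$.
3. If $\gamma>0$, every regular kernel has $N(t)\ge ct^{\gamma}$.
4. If $\gamma>0$ and $f$ is nearly star-shaped, every kernel has $N(t)\ge ct^\gamma$.

**Theorem 2.** Let $f$ be given by (4), and let Assumption 2 hold.

1. B-GD and B-PPM have $N(t)\ge ct$ for every kernel. B-PALM and B-PAM have $N(t)\ge ct$ for every bi-kernel that is jointly convex and regular.
2. B-PALM and B-PAM have $N(t)\le C\log t$ for every $\eta\in(0,1)$ with the bi-kernel
$$h(x,y)=\tfrac12\|\mathcal B(x,y)\|^2+\tfrac\lambda2(\|x\|^2+\|y\|^2). \tag{6}$$

The slow behavior also occurs from random starting points.

**Theorem 3.** Let $f$ be given by (4) with $\mathcal B(U,V)=UV^\top$, and let Assumption 2 hold. Run either B-GD with any polynomial kernel or, when $r\ge2$, B-PALM with (5). If $z_0$ has independent $\mathcal N(0,R^2)$ entries, then
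$$\mathbb P\big(\tau(z_0)\ge cR^2\big)\ge c$$
for all large $R$, with $c>0$ independent of $R$.

| Algorithms | Kernel | Return time $N(t)$ |
|---|---|---|
| B-GD, B-PPM | best possible | $\Theta(t)$ |
| B-PALM, B-PAM | any jointly convex regular bi-kernel | $\Omega(t)$ |
| B-PALM | product bi-kernel (5), $r\ge2$ | $\Omega(t)$ |
| B-PALM, B-PAM | bi-kernel (6) | $O(\log t)$ |

*Table 1. Return times for regularized matrix factorization.*

We comment on the scope of these results.

First, Theorem 1 decides for every coercive polynomial whether some kernel gives a logarithmic return time. When none does, it gives the optimal order among regular kernels. One case is left unresolved: for irregular kernels on objectives that are not nearly star-shaped, we only locate the best exponent in $[\gamma/2,\gamma]$.

Second, the kernels behind both upper bounds satisfy the hypotheses of [1], so its second-order convergence guarantee applies to them.

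Finally, we count iterations with a fixed kernel and a step size below $1/L$. We do not treat line searches, varying kernels, or the cost of solving (2). The probability in Theorem 3 may be small in high dimension, so that theorem does not conflict with the plots in [1].

## 2. Stylized Applications

### 2.1. Objective Functions with Logarithmic Return Time

Call $f$ *semi-elliptic* if there are weights $w_i>0$ such that every monomial $x^\nu$ of $f$ has $\sum_i w_i\nu_i\le1$, and the terms with equality sum to a polynomial that is positive away from the origin.

**Lemma 3.** We have $\gamma=0$ if and only if $f$ is semi-elliptic after an orthogonal change of variables.

This is proved in Appendix B. With Theorem 1 it gives a dichotomy.

**Corollary 1.** If $f$ is semi-elliptic in some orthonormal coordinates, then some kernel gives B-GD and B-PPM the return time $O(\log t)$. Otherwise there is $\epsilon>0$, depending only on $f$, such that every kernel has $N(t)\ge ct^\epsilon$.

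The radial kernel can miss the logarithmic rate. By Lemma 7 below, it always has
$$N(t)\ge c\,t^{d\max_i a_i-1}. \tag{7}$$
For $f=1+(x_1^2-1)^2+x_2^2$ this bound is $ct$, although $\gamma=0$.

### 2.2. Objective Functions with Curved Valleys

For $n\ge2$, take the Rosenbrock chain
$$f(x)=1+(x_1-1)^2+\sum_{i<n}(x_{i+1}-x_i^2)^2 .$$
By induction, $|x_i|\le Ct^{2^{i-2}}$ on $S_t$. The set $S_t$ also contains the curve $(s,s^2,s^4,\dots)$ for $|s|\le\sqrt t/2$. Hence (3) holds with $a_i=2^{i-2}$, and $m=2^{n-1}$.

The best regular kernel therefore has $N(t)\asymp t^{2^{n-1}-1}$, whereas (7) gives $N(t)\ge ct^{2^n-1}$ for the radial kernel. In two variables the improvement is from $t^3$ to $t$.

### 2.3. Low-rank Matrix and Tensor Recovery

Let $\mathcal M\neq0$ be multilinear in $p\ge2$ blocks of $z$, and let
$$f(z)=1+\tfrac12\|\mathcal M(z)-b\|^2+\tfrac\lambda2\|z\|^2,\qquad\lambda>0 .$$
Examples include order-$p$ tensor factorization and depth-$p$ linear networks with weight decay.

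The set $t^{-1/2}S_t$ is uniformly bounded. Since $\mathcal M$ vanishes on each block subspace, this set contains a fixed ball of each such subspace. Thus (3) holds with all $a_i=1/2$, and $m=p$. Moreover, $\|\mathcal M(sz)-b\|\le\|\mathcal M(z)-b\|+\|b\|$ for $s\in[0,1]$, so $f$ is nearly star-shaped.

**Corollary 2.** For these objectives, the optimal return time of B-GD and B-PPM over all kernels has order $t^{p-1}$.

For matrix factorization, adding the familiar balancing penalty $\|U^\top U-V^\top V\|_F^2$ lowers $\gamma$ from $1$ to $0$. Indeed, $UV^\top=0$ and $U^\top U=V^\top V$ imply $(U^\top U)^2=0$, so the leading form becomes positive definite.

Alternation does not always help. The convex polynomial $1+(x-y)^4+x^2+y^2$ has $\gamma=0$. Yet a half-step inside $S_t$ has length at most $2t^{1/4}$, so the start $x=y=\sqrt t/2$ gives $N(t)\ge ct^{1/4}$ for every bi-kernel.

## 3. Return Time Analysis

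Replacing $h$ by $(h-h(0)-\langle\nabla h(0),\cdot\rangle)/\eta$ and $\eta$ by $1$ changes neither the iterates nor regularity. Unless $\eta$ appears explicitly, we therefore assume
$$\eta=1,\qquad L<1,\qquad h(0)=0,\qquad\nabla h(0)=0 .$$

For B-GD and B-PPM we use the coordinates of Lemma 2. Put $\underline a=\min_i a_i$ and $\bar a=\max_i a_i$. For $t\ge1$, define
$$F_t(u)=t^{-m}f(A_tu),\qquad Q_t=t^mA_t^{-2}.$$
The coefficients of $F_t$ are bounded uniformly in $t$. Since $m\ge2\bar a$, we have $I\preceq Q_s\preceq Q_t$ for $1\le s\le t$. After enlarging $C$, the first inclusion in (3) holds for all $t\ge t_0$.

We use two facts from semialgebraic geometry [12]:

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function of one variable is given, for large $t$, by a convergent Puiseux series in descending powers of $t$. The series can be differentiated term by term.

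### 3.1. Main Ingredients for the Upper Bound

The first ingredient is a gradient inequality at infinity. Its proof follows the curve of smallest gradient, a device familiar from Kurdyka's work [13].

**Lemma 4.** If $f(x)=t\ge t_0$, then $\|A_t\nabla f(x)\|\ge ct$.

*Proof.* Select semialgebraically a minimizer $x(t)$ of $\|A_t\nabla f\|$ on the compact set $\{f=t\}$. By (3), $x_i(t)=O(t^{a_i})$. Differentiating the Puiseux series gives $tx_i'(t)=O(t^{a_i})$. Since $f(x(t))=t$, for large $t$ we obtain
$$t=\big\langle A_t\nabla f(x(t)),\,A_t^{-1}tx'(t)\big\rangle\le C\|A_t\nabla f(x(t))\| .$$
The remaining levels form a compact set without critical points, on which the inequality holds after reducing $c$. ∎

The second ingredient is the kernel. Fix a smooth function $\varphi$ on $[0,\infty)$ that vanishes on $[0,1]$, with $\varphi''>0$ on $(1,2)$ and $\varphi''=0$ on $[2,\infty)$. Define
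$$h(x)=\frac12\|x\|^2+\int_1^\infty s^{m}\varphi(\|A_s^{-1}x\|)\,\frac{ds}s,\qquad \rho(x)=\min\{s\ge1:\|A_s^{-1}x\|\le1\}. \tag{8}$$

**Lemma 5.** The function $h$ in (8) is a regular kernel for $f$, and $cQ_{\rho(x)}\preceq\nabla^2h(x)\preceq CQ_{\rho(x)}$ for all $x$.

*Proof.* The integrand vanishes for $s\ge\rho=\rho(x)$, so $h$ is smooth. Let $\psi(u)=\varphi(\|u\|)$. Its Hessian has radial eigenvalue $\varphi''(\|u\|)$ and tangential eigenvalues $\varphi'(\|u\|)/\|u\|$. Hence $0\preceq\nabla^2\psi(u)\preceq C\|u\|^{-1}I$, and $\nabla^2\psi(u)\succ0$ for $1<\|u\|<2$. Differentiating (8) gives
$$\nabla^2h(x)=I+\int_1^\rho s^mA_s^{-1}\nabla^2\psi(A_s^{-1}x)A_s^{-1}\,\frac{ds}s .$$

**(1) Hessian bounds.** The bounds are clear if $\rho=1$. Otherwise $\|A_\rho^{-1}x\|=1$, so for $s\le\rho$,
$$(\rho/s)^{\underline a}\le\|A_s^{-1}x\|\le(\rho/s)^{\bar a}.$$
The integral is therefore at most $CQ_\rho\int_1^\rho(s/\rho)^{\underline a}\,ds/s\preceq CQ_\rho$.

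For the lower bound, fix $\mu>1$ with $\mu^{2\bar a}<2$. If $\rho\le\mu^2$, the term $I$ suffices. If $\rho>\mu^2$, then for $s\in[\rho/\mu^2,\rho/\mu]$ the norm $\|A_s^{-1}x\|$ lies in the fixed compact interval $[\mu^{\underline a},\mu^{2\bar a}]\subset(1,2)$. This range of $s$ contributes at least $cQ_\rho$.

**(2) Relative smoothness.** We have $\nabla^2f(x)=\rho^mA_\rho^{-1}\nabla^2F_\rho(u)A_\rho^{-1}$, where $u=A_\rho^{-1}x$ satisfies $\|u\|\le1$. Thus $\pm\nabla^2f(x)\preceq CQ_\rho\preceq C\nabla^2h(x)$.

**(3) Regularity.** For $\phi(s)=h(sx)$ we have $\phi''(s)\asymp x^\top Q_{\rho(sx)}x$. Now $\rho(sx)\le\rho(x)$ on $[0,1]$, and $\rho(sx)\ge2^{-1/\underline a}\rho(x)$ on $[1/2,1]$. So both $\max_{[0,1]}\phi''$ and $\int_0^1\phi''$ are comparable to $x^\top Q_{\rho(x)}x$. ∎

### 3.2. Main Ingredients for the Lower Bounds

Convexity forces every kernel to be large somewhere on $S_t$.

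**Lemma 6.** Every kernel satisfies $\max_{S_t}h\ge ct^m$ for large $t$.

*Proof.* Since $h-f$ is convex, $h(x)\ge f(x)-f(0)-\langle\nabla f(0),x\rangle$. On $K_t$ we have $\|x\|\le Ct^{m/2}$. By convexity of $h$ and Lemma 2,
$$\max_{S_t}h=\max_{K_t}h\ge ct^m-Ct^{m/2}. \qquad ∎$$

We measure progress by
$$\Psi(x)=\langle x,\nabla h(x)\rangle-h(x),\qquad W(x)=\sqrt{1+\Psi(x)} .$$
Here $\Psi(x)$ is the Bregman divergence $D_h(0,x)$, which is nonnegative for convex $h$.

**Lemma 7.** If $h$ is convex and regular, then $h\le4\kappa\Psi$ and
$$|W(y)-W(x)|\le\kappa\sqrt{E(x,y)}\quad\text{for all }x,y. \tag{9}$$
Consequently, each of the four algorithms, run with such an $h$, satisfies $\tau(x_0)\ge c\,h(x_0)/f(x_0)$ whenever $h(x_0)\ge C$.

*Proof.* Let $\phi(s)=h(sx)$ and $J=\int_0^1\phi''$. Then $h(x)\le J$ and $\Psi(x)=\int_0^1s\phi''(s)\,ds$. By regularity, the interval $[0,1/(2\kappa)]$ carries at most half of $J$. Hence $\Psi(x)\ge J/(4\kappa)$. This proves the first claim, and it also gives
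$$x^\top\nabla^2h(x)x=\phi''(1)\le4\kappa^2\Psi(x).$$
Since $\nabla\Psi(x)=\nabla^2h(x)x$, the Cauchy–Schwarz inequality yields
$$|\langle\nabla W(x),v\rangle|\le\kappa\big(v^\top\nabla^2h(x)v\big)^{1/2}.$$
Integrating along $[x,y]$ and applying Cauchy–Schwarz again proves (9).

Suppose $\tau=\tau(x_0)$ is finite. By Lemma 1, the values of $E$ over the at most $2\tau$ steps or half-steps sum to at most $Cf(x_0)$. Therefore
$$c\sqrt{h(x_0)}\le W(x_0)\le\max_{S_{t_0}}W+C\sqrt{\tau f(x_0)},$$
which gives the last claim. ∎

### 3.3. Analysis of B-GD and B-PPM

#### 3.3.1. Upper Bound

*Proof of Theorem 1, part 1.* Let $G$ be the average of $\nabla^2h$ over $[x,x_+]$. By (2), $G(x_+-x)=-\nabla f(\xi)$. So for any kernel, Lemma 1 reads
$$f(x)-f(x_+)\ge c\,\nabla f(\xi)^\top G^{-1}\nabla f(\xi). \tag{10}$$

Now use the kernel (8), and let $s=f(x)>t_0$. The segment $[x,x_+]$ lies in $K_s$, where $\rho\le Cs$ by (3). Hence $G\preceq CQ_s$.

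If $f(x_+)>\max\{t_0,s/2\}$, then $\max\{t_0,s/2\}<f(\xi)\le s$. Lemma 4 then gives $\|A_s\nabla f(\xi)\|\ge cs$, and (10) gives
$$f(x)-f(x_+)\ge cs^{-m}\|A_s\nabla f(\xi)\|^2\ge cs^{1-\gamma}.$$
It follows that the objective falls from $t$ to $\max\{t_0,t/2\}$ within $Ct^\gamma$ steps. Summing over the $O(\log t)$ dyadic levels proves the claim. ∎

#### 3.3.2. Lower Bounds

We may assume that the return times below are finite.

*Proof of Theorem 1, part 2.* Let $x\in S_t$, $u=A_t^{-1}x$ and $\delta=t^{-\gamma/2}$. Then $F_t(u)\le\delta^2$. Also $F_t\ge0$, and $\nabla^2F_t$ is uniformly bounded within distance one of $u$. A Taylor step of length $\delta$ against the gradient gives
$$0\le\delta^2-\delta\|\nabla F_t(u)\|+C\delta^2 .$$
Thus $\|A_t\nabla f\|\le Ct^{m-\gamma/2}$ on $S_t$.

By Lemma 6, choose $x_0\in S_t$ with $h(x_0)\ge ct^m$. Convexity and (3) give
$$h(x_0)\le\langle x_0,\nabla h(x_0)\rangle\le C\|A_t\nabla h(x_0)\| .$$
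At time $\tau=\tau(x_0)$ the iterate lies in $S_{t_0}$, so $\|A_t\nabla h(x_\tau)\|\le Ct^{m/2}$. Summing (2), we find
$$ct^m\le Ct^{m/2}+C\tau\,t^{m-\gamma/2}.$$
Hence $\tau\ge ct^{\gamma/2}$. ∎

*Proof of Theorem 1, part 3.* Apply Lemma 7 to the point supplied by Lemma 6. ∎

*Proof of Theorem 1, part 4.* We use all the trajectories that start on one segment.

**(1) Bounds on $f$ along rays.** The polynomial $g(s)=f(sx)$ is bounded by $C_0f(x)$ on $[0,1]$. By equivalence of norms, $|g'(1)|$ and $\max_{[-1,1]}|g''|$ are at most $Cf(x)$. Since $g(s)\le g(s)+g(-s)$, we get
$$|\langle x,\nabla f(x)\rangle|\le Cf(x),\qquad f(sx)\le2f(0)+Cs^2f(x)\quad(0\le s\le1). \tag{11}$$

**(2) A bound on $\Psi$.** Convexity gives $h(x)\ge h(x_+)+\langle\nabla h(x_+),x-x_+\rangle$, and hence
$$\Psi(x)-\Psi(x_+)\le\langle x,\nabla h(x)-\nabla h(x_+)\rangle .$$
The right side equals $\langle x,\nabla f(x)\rangle$ for B-GD, and $\langle x_+,\nabla f(x_+)\rangle+E(x,x_+)$ for B-PPM. By (11) and Lemma 1, it is at most $Cf(x)$ in both cases. Put $M=1+N(C_0t)$. Summing along a trajectory until it reaches $S_{t_0}$ gives
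$$\Psi(y)\le CMf(y)\quad\text{for all }y\in S_{C_0t}. \tag{12}$$

**(3) Integration along a ray.** Choose $x\in S_t$ with $h(x)\ge ct^m$, and let $\epsilon=t^{-1/2}$. The segment $[0,x]$ lies in $S_{C_0t}$. By (11), $f(sx)\le Cs^2t$ for $s\in[\epsilon,1]$. In particular, $\epsilon x$ lies in a fixed compact set. The derivative of $h(sx)/s$ is $\Psi(sx)/s^2$, so (12) yields
$$ct^m\le h(x)=\frac{h(\epsilon x)}{\epsilon}+\int_\epsilon^1\frac{\Psi(sx)}{s^2}\,ds\le C\sqrt t+CMt .$$
Since $\gamma>0$, this gives $N(C_0t)\ge ct^\gamma$ for all large $t$. ∎

### 3.4. Analysis of B-PALM and B-PAM

#### 3.4.1. Lower Bound for Convex Kernels

*Proof of Theorem 2, part 1.* The statement about B-GD and B-PPM is Corollary 2 with $p=2$.

For the alternating methods, $h\ge0$ is convex and $h-f$ is convex in $x$. Therefore
$$\begin{aligned}
\|\mathcal B(x,y)\|^2&\le f(x,y)+f(-x,y)-2f(0,y)\\
&\le h(x,y)+h(-x,y)-2h(0,y)\\
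&\le\tfrac12h(2x,0)+\tfrac12h(-2x,0)+h(0,2y).
\end{aligned}$$
Fix $(x^*,y^*)$ with $\mathcal B(x^*,y^*)\ne0$, and take $(x,y)=\epsilon\sqrt t\,(x^*,y^*)$ for a small fixed $\epsilon>0$. The three points in the last line lie in $S_t$, and one of them has $h\ge ct^2$. Lemma 7 gives $N(t)\ge ct$. ∎

#### 3.4.2. Upper Bound for a Bi-convex Kernel

*Proof of Theorem 2, part 2.* In either block, $f$ and the function (6) are strongly convex quadratics with the same Hessian. So (6) is a bi-kernel with $L=1$.

A half-step multiplies the displacement from the block minimizer by $q=1-\eta$ for B-PALM, and by $q=1/(1+\eta)$ for B-PAM. It thus gains the fraction $\beta=1-q^2$ of the decrease that exact block minimization would gain.

Let $f^\circ=f(0,0)$. Comparing each block minimizer with the zero block gives
$$\begin{aligned}
f(x,y)-f(x_+,y)&\ge\beta\big(f(x,y)-f(0,y)\big)=\beta\big(f(x,y)-f^\circ-\tfrac\lambda2\|y\|^2\big),\\
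f(x_+,y)-f(x_+,y_+)&\ge\beta\big(f(x_+,y)-f(x_+,0)\big)\ge\beta\big(\tfrac\lambda2\|y\|^2-f^\circ\big).
\end{aligned}$$
Adding these inequalities, we obtain
$$f(z_{k+1})-2f^\circ\le q^2\big(f(z_k)-2f^\circ\big).$$
So the iterates reach $S_{3f^\circ}$ in $O(\log t)$ steps. On the compact set $\{t_0\le f\le3f^\circ\}$, which has no critical points, the decrease per iteration is continuous and positive. A bounded number of further steps therefore reaches $S_{t_0}$. ∎

### 3.5. Analysis of Random Initialization

*Proof of Theorem 3.* Write $z=(U,V)$, $X=UV^\top$ and $P(z)=\frac12\|X\|_F^2$. Let $f_k=f(z_k)$ and $\Delta_k=f_k-f_{k+1}$.

**(1) A gradient inequality.** Let $\sigma$ be the largest singular value of $X$, with unit left and right singular vectors $u,v$. Then
$$\|XV\|_F\ge\sigma\|V^\top v\|,\qquad \|X^\top U\|_F\ge\sigma\|U^\top u\|,\qquad \|U^\top u\|\,\|V^\top v\|\ge\sigma .$$
Since $\nabla P=(XV,X^\top U)$, it follows that $\|\nabla P\|^2\ge2\sigma^3\ge cP^{3/2}$.

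On a ball $\|z\|\le C_1R$ we have $|f-P|\le CR^2$ and $\|\nabla f-\nabla P\|\le CR$. So there is $C_2$ such that, for large $R$, the inequality $\|\nabla f\|\ge cf^{3/4}$ holds at all points of this ball where $f\ge C_2R^2$.

**(2) A length estimate.** Suppose that for all $k<T$,
$$\|z_k\|\le C_1R\quad\text{and}\quad\Delta_k\ge cR^{-2}\|\nabla f(z_k)\|^2. \tag{13}$$
We apply Łojasiewicz's classical length argument. If $f_k\ge C_2R^2$, then
$$\sqrt{\Delta_k}\le CR\,\Delta_kf_k^{-3/4}\le CR\big(f_k^{1/4}-f_{k+1}^{1/4}\big).$$
The remaining $\Delta_k$ sum to at most $C_2R^2$. By Cauchy–Schwarz,
$$\sum_{k<T}\sqrt{\Delta_k}\le CR\big(f_0^{1/4}+\sqrt T\big). \tag{14}$$

Fix $z^*\ne0$ with $P(z^*)=0$. For small $\delta>0$, the event $\|z_0-Rz^*\|\le\delta R$ has a positive probability that does not depend on $R$. On this event, $f_0\le C\delta^2R^4$ for large $R$.

It suffices to find a region $\Omega\ni z_0$, disjoint from $S_{t_0}$, with the following two properties, where the constants do not depend on $\delta$:

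- the bounds (13) hold whenever $z_k\in\Omega$;
- the first exit time $T$ from $\Omega$, if finite, satisfies $\sum_{k<T}\sqrt{\Delta_k}\ge cR^2$.

Indeed, (14) then gives $cR^2\le C\sqrt\delta R^2+CR\sqrt T$. For a sufficiently small fixed $\delta$, this implies $\tau(z_0)\ge T\ge cR^2$.

**(3) B-GD with a polynomial kernel.** The kernel is nonnegative and dominates $f$ up to an affine function. So its degree is even and at least four.

If the degree is at least six, choose a closed ball on which the leading form is positive. With a fixed positive probability, $z_0/R$ lies in this ball. Then $h(z_0)\ge cR^6$ and $f_0\le CR^4$, and Lemma 7 proves the claim directly.

If the degree is four, the leading form $h_4$ is convex and satisfies $h_4\ge P$. We check that it is positive definite. Suppose $h_4(z')=0$ for $z'=(U',V')$. By convexity,
$$P(z+sz')\le h_4(z+sz')\le\tfrac12h_4(2z)\quad\text{for all }z,s .$$
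Hence $U'V^\top+UV'^\top=0$ for all $U,V$, which forces $z'=0$.

The leading form of $\Psi$ is $3h_4$, so $W(z)\asymp1+\|z\|^2$. Take
$$\Omega=\{z:|W(z)-W(z_0)|\le W(z_0)/2\},$$
on which $\|z\|\asymp R$. By (9) and Lemma 1, $|W(z_{k+1})-W(z_k)|\le C\sqrt{\Delta_k}$. This gives the exit bound. It also shows that $\|z_{k+1}\|\le CR$ when $z_k\in\Omega$. Thus $G\preceq CR^2I$ in (10), which proves (13).

**(4) B-PALM with the product bi-kernel.** Since $r\ge2$, we can choose $z^*=(U^*,V^*)$ with factors of unit norm supported on different columns. Let $\Omega$ be the ball of radius $R/4$ about $Rz^*$, and take $\delta\le1/8$. The updates are
$$U_+=U-\frac{\eta\nabla_Uf(U,V)}{1+\|V\|_F^2/2},\qquad V_+=V-\frac{\eta\nabla_Vf(U_+,V)}{1+\|U_+\|_F^2/2}.$$
For $z_k=(U,V)\in\Omega$, Lemma 1 gives $\|U_+-U\|_F\le C\sqrt{f_0}/R\le R/4$ if $\delta$ is small. So both denominators have order $R^2$, and Lemma 1 gives
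$$\Delta_k\ge cR^2\|z_{k+1}-z_k\|^2 .$$
Leaving $\Omega$ requires a displacement of at least $R/8$, so the exit bound follows.

On the segment from $(U,V)$ to $(U_+,V)$ we have $\|\nabla^2f\|\le CR^2$. The updates therefore give $\|\nabla f(z_k)\|\le CR^2\|z_{k+1}-z_k\|$, which proves (13). ∎

The argument covers the particular start $z_0=Rz^*$, where $f_0\le CR^2$. This gives the third row of Table 1.

## 4. Closed-form Implementation for Matrix Factorization

For $\mathcal B(U,V)=UV^\top$, B-PALM with the bi-kernel (6) reads
$$\begin{aligned}
U_+&=U-\eta\,\nabla_Uf(U,V)\,(V^\top V+\lambda I)^{-1},\\
V_+&=V-\eta\,\nabla_Vf(U_+,V)\,(U_+^\top U_++\lambda I)^{-1}.
\end{aligned}$$
Compared with (5), each scalar denominator is replaced by an $r\times r$ matrix.

The iteration itself is not new. It is under-relaxed ridge alternating least squares, and a damped relative of the scaled methods of [14, 15]. Theorem 2 shows that B-GD and B-PPM cannot match its return time with any kernel. It also shows that alternation alone does not account for the gain, since every convex polynomial bi-kernel has $N(t)\ge ct$.

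## Appendix A. Proof of Lemma 2

**(1) Choosing the coordinates.** For $v\ne0$, let $\ell_v(t)=\max_{x\in S_t}|\langle v,x\rangle|$. This function is semialgebraic and tends to infinity. Hence $\ell_v(t)\sim c_vt^{a(v)}$ for some $c_v>0$ and some rational $a(v)>0$.

The sets $\{v:\ell_v(t)=O(t^w)\}$, $w>0$, form a nested family of linear subspaces. Choose an orthonormal basis $e_1,\dots,e_n$ such that each of these subspaces is spanned by an initial segment of the basis. Put $a_i=a(e_i)$.

In these coordinates $A_t^{-1}S_t$ is uniformly bounded, and so is $A_t^{-1}K_t$. Moreover, a nonzero vector $v$ supported on coordinates of one common weight $w$ has $a(v)=w$.

**(2) Showing that the rescaled hulls do not flatten.** Consider the seminorms
$$\omega_t(v)=\max_{x\in S_t}|\langle v,A_t^{-1}x\rangle| .$$
They are uniformly Lipschitz in $v$. For fixed $v$ they are bounded and semialgebraic in $t$. So they converge to a seminorm $\omega$ as $t\to\infty$, uniformly on the unit sphere.

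The inclusion $S_t\subset S_{2t}$ gives $\omega_t(A_2^{-1}v)\le\omega_{2t}(v)$. Hence the null space of $\omega$ is invariant under the symmetric matrix $A_2^{-1}$. If this space were nonzero, it would contain an eigenvector $v$ of $A_2^{-1}$. Such a vector is supported on coordinates of one weight $w$, and then
$$\omega_t(v)=t^{-w}\ell_v(t)\to c_v>0,$$
a contradiction. So $\omega$ is a norm.

Since $0\in K_t$, the convex body $A_t^{-1}K_t$ has width at least $c$ in every direction for large $t$. John's theorem [16] states that every convex body contains an ellipsoid whose $n$-fold dilate about its center contains the body. Here that ellipsoid contains a ball of radius $c/(2n)$. This proves (3).

**(3) Computing the maximum.** Let the weights satisfy (3). The polynomials $F_t(u)=t^{-m}f(A_tu)$ converge coefficientwise to the nonzero polynomial $P$ formed by the terms of $f$ of weight $m$. Since $f$ is bounded below, $P\ge0$.

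The maximum of $P$ over a closed ball of radius $c$ is positive and depends continuously on the center. It is therefore bounded below when the center ranges over a bounded set. Together with (3), this gives $\max_{A_t^{-1}K_t}F_t\asymp1$, that is, $\max_{K_t}f\asymp t^m$.

Because $\max_{K_t}f\ge t$, we have $m\ge1$. The restriction of $f$ to the $i$th axis is coercive and so has degree at least two. Hence $m\ge2a_i$. ∎

## Appendix B. Proof of Lemma 3

Suppose $f\ge1$ is semi-elliptic with weights $w_i$. By weighted homogeneity, its principal part is comparable to $\max_i|x_i|^{1/w_i}$, and the other terms are of smaller order at infinity. So
$$f(x)\asymp1+\max_i|x_i|^{1/w_i}.$$
The right side has convex sublevel sets. Hence $f\le Ct$ on $K_t$, and $\gamma=0$.

Conversely, suppose $m=1$, and let $P\ge0$ be as in Appendix A. If $P(u)=0$ for some $u\ne0$, then for every fixed $\mu\ge1$,
$$t^{-1}f(A_tA_\mu u)\to P(A_\mu u)=\mu P(u)=0 .$$
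Thus $A_\mu u\in A_t^{-1}S_t$ for large $t$, and (3) gives $\|A_\mu u\|\le C$. This is impossible as $\mu\to\infty$. So $P$ is positive away from the origin, and $f$ is semi-elliptic with weights $a_i$. ∎
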